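\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\hj}{\widehat{j}}
\newcommand{\Call}{C_{\mathrm{all}}}
\newcommand{\Cind}{C_{\mathrm{ind}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{The Cost of Elimination in Batched Multi-armed Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many algorithms for batched bandits pull every surviving arm once per batch and never return to a discarded arm. Cao et al.\ (2023) built a Bayesian optimization framework on this rule and gave upper bounds on the expected cost of finding a good arm. We determine the optimal cost. Let $\delta$ be the failure probability and $L=\log(1/\delta)$. For every nondegenerate prior on Bernoulli arms, and any number of batches above a sharp threshold, the optimum is $(\Gamma+o(1))L\log L$ with an explicit constant $\Gamma$. Without a deadline, this is $(1+o(1))\log\log(1/\delta)$ times the cost of the best unrestricted policy, whatever the prior. Below the threshold, the cost is a power of $1/\delta$ or the task is impossible. For beta priors we find rates that are uniform in accuracy and confidence. They show that no elimination policy can improve the three cost regimes of Cao et al., and they give the trade-off between cost and the number of restarts.
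\end{abstract}

\section{Introduction}
In a multi-armed bandit problem, a learner samples from several unknown reward distributions, called arms. In pure exploration, the learner is judged only by the arm it finally recommends \citep{EMM02,ABM10}. One of the oldest strategies is elimination: sample the remaining arms equally, and discard some of them for good \citep{P64}.

Take $K$ Bernoulli arms whose means $\mu_1,\dots,\mu_K$ are drawn independently from a known prior $\pi$. Fix a level $\mu_0$, and call an arm \emph{good} if its mean is at least $\mu_0$ and \emph{bad} otherwise. A policy makes $T$ pulls and recommends an arm $\hj$. It is \emph{$\delta$-correct} if $\Prob(\mu_{\hj}<\mu_0)\le\delta$, and its \emph{cost} is $\E(T)$. Both quantities average over the prior. We write $L=\log(1/\delta)$.

When feedback is slow, pulls are made in at most $R$ batches, with at most one pull per arm in each batch. \citet{CHJXY23} study this setting for large $K$. Their problem OPT-dep optimizes over policies in which an arm, once skipped, is never pulled again. They relax it to a linear program (LP) for a single arm, which leads to a two-stage algorithm, LP2S. Its first stage leaves about $L$ arms, and these include a good one except with probability $e^{-\Omega(L)}$. For a $\mathrm{Beta}(a,b)$ prior they bound the cost by $O(Lh(R))$, where
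\begin{equation}\label{eq:h}
h(t)=\begin{cases}t,&0<b<1,\\ t\log t,&b=1,\\ t^b,&b>1.\end{cases}
\end{equation}
They prove no lower bound. It is thus unclear how much can be gained inside their framework, and how much the framework itself loses.

This paper answers both questions. The obstacle is easy to describe. After $r$ batches, each survivor is bad with posterior probability at least $e^{-O(r)}$. An elimination policy has no remedy if all its survivors turn out to be bad. It must therefore keep order $L/r$ arms, however well they have performed, and summing over $r$ gives $L\log L$. We find the exact constant and attain it with a policy that discards arms only when those to be kept pass a pooled test.

\smallskip
\noindent\textbf{Contributions.}
\begin{enumerate}
\item[1)] We prove a non-asymptotic lower bound for all elimination policies, in terms of the moments of the prior (Theorem~\ref{thm:moment}).
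\item[2)] We find the leading constant of the optimal cost as a function of the prior and the deadline, and we locate the phase transitions in $R/L$ (Theorem~\ref{thm:sharp}). Without a deadline, elimination loses a factor $(1+o(1))\log L$, and one restart recovers it (Corollary~\ref{cor:price}).
\item[3)] For beta priors and $\mu_0=1-\epsilon$, we show that the optimal elimination cost has order $Lh(1/\epsilon)+\epsilon^{-1}L\log L$. We also find the optimal order for every number of restarts (Theorem~\ref{thm:beta}).
\end{enumerate}

\subsection{Related Work}
\textbf{Finding a good arm among many.} Earlier work differs in how it counts pulls.
\begin{itemize}
\item For expected cost and a two-point prior, the problem is quickest search \citep{LPXG11,CK14}. For general priors, \citet{AAKA18} give an $\Omega(L)$ lower bound and an $O(L^2)$ algorithm. \citet{GS23} attain $O(L)$ by repeatedly opening new arms. The effect of the prior's upper tail is studied by \citet{CV15}.
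\item Under a hard budget, \citet{GM16} propose an algorithm with $O(L\log^2L)$ pulls. \citet{GS23} prove that this is the minimax order and find its constant. Their lower bound does not apply to expected cost.
\end{itemize}

\noindent\textbf{Elimination and batches.} Grossman and Moshkovitz remark that algorithms based on a competition among arms may need order $L^2$ pulls. The best bound we know for such algorithms is $O(L\log^3L)$. It follows by applying the analysis of sequential halving in \citet{ZSSJ23} to $O(L)$ arms. We know of no earlier lower bound on their expected cost that is superlinear in $L$ for a fixed prior. Table~\ref{tab:lit} gives a summary.

\citet{HKS20} find the optimal constant for elimination in the worst-case problem with finitely many arms. A harmonic sum also drives the lower bound of \citet{CL16}, where it comes from a hard budget and unknown difficulty. Our schedule of survivor counts is that of successive rejects \citep{ABM10}. The iterated logarithms in Theorem~\ref{thm:beta} resemble those of \citet{AAAK17} for rounds of adaptivity.

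\begin{table}[h]
\centering\small
\begin{tabular}{|llll|}\hline
\textbf{Article}&\textbf{Policies}&\textbf{Budget}&\textbf{Pulls}\\\hline
\citet{GS23}&unrestricted&expected&$O(L)$\\
\citet{GS23}&unrestricted&hard&$\Theta(L\log^2L)$, minimax\\
\citet{ZSSJ23}&elimination&hard&$O(L\log^3L)$\\
This paper&elimination&expected&$(\Gamma+o(1))L\log L$\\\hline
\end{tabular}
\caption{Dependence on $L=\log(1/\delta)$ at fixed accuracy.}\label{tab:lit}
\end{table}

\noindent\textbf{Bayesian bandits.} Single-arm relaxations give constant-factor approximations to expected reward, even for policies that never revisit an arm \citep{GuM08,FM11}. Those policies may start new arms late. Identifying the exact best arm under a Gaussian prior costs a power of $1/\delta$ \citep{JKY24,HHT26}. For beta priors, our first stage drops an arm at its first zero. This rule appears in \citet{BCZHS97}, and Cao et al.\ use it to prove their Theorem~2.

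\section{Elimination and Restart Frameworks}
\subsection{Problem Setup}
Each arm has an infinite sequence of rewards, and $S_{j,n}$ is the sum of the first $n$ rewards of arm $j$. A policy may use a random seed and may know $\pi$, $\mu_0$ and $\delta$. It pulls arm $j$ a total of $N_j\le R$ times. It may recommend any arm, including a discarded one. We allow $R=\infty$.

Let $p$ be the largest point in the support of $\pi$. Let $q$ be the largest point in the support of $\pi$ restricted to $[0,\mu_0)$. Our only standing assumption is the following.

\begin{assumption}\label{as:pq}
Bad arms have positive prior probability, and $0<q<p$.
\end{assumption}

Every beta prior satisfies it for $\mu_0\in(0,1)$, with $p=1$ and $q=\mu_0$. We write $\X=\operatorname{supp}(\pi)\cap[q,p]$, and $\kl(u,v)$ for the Kullback--Leibler divergence from Bernoulli$(u)$ to Bernoulli$(v)$.

The \emph{evidence} of an arm with $s$ successes in $n$ pulls is $g(n,s)=-\log\Prob(\mu<\mu_0\mid n,s)$. The largest evidence obtainable from $r$ pulls is
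\[
g_r=g(r,r)=\log\frac{\E_\pi(\mu^r)}{\E_\pi(\mu^r\mathbf 1_{\{\mu<\mu_0\}})}.
\]

\subsection{Classes of Policies}
Let $\J_r$ be the set of arms pulled in batch $r+1$, which is empty once the policy has stopped. An \emph{elimination policy} satisfies $\J_0\supseteq\J_1\supseteq\cdots$. It is \emph{peer-independent} if each $N_j$ depends only on the rewards of arm $j$ and on a private seed for that arm. A \emph{$k$-wave policy} runs at most $k$ elimination policies in succession, each on arms not pulled before. Later waves may depend on earlier results.

\smallskip\noindent\textbf{Example 1.} Every policy in OPT-dep is an elimination policy. So are median elimination \citep{EMM02}, successive rejects, sequential halving \citep{KKS13} and BatchRacing \citep{JJNZ16}, when each survivor is pulled once per batch.

\smallskip\noindent\textbf{Example 2.} LP2S is peer-independent. Only its final recommendation compares arms.

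\smallskip
Let $\Call$, $C_k$ and $\Cind$ be the infimum cost of $\delta$-correct policies that are unrestricted, $k$-wave and peer-independent, respectively. The infimum is also taken over $K$, so our lower bounds hold for any number of arms. The optimal elimination cost is $C_1$, and
\[
\Call\le C_k\le C_1\le\Cind.
\]

\subsection{A Guarded Two-stage Algorithm}
The algorithm has integer parameters $K_0,r_0,m_{\min}\ge1$, thresholds $\theta_1\ge\theta_2$, and a schedule
\[
m_r=\max\{m_{\min},\lceil V/r\rceil\}
\]
of target survivor counts, where $V>0$. If it aborts, it recommends an arbitrary arm.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\STATE Start with $K_0$ arms.
\FOR{$r=1$ to $r_0$}
\STATE Pull all remaining arms. Eliminate those with more than $(1-\theta_1)r_0$ zeros so far.
\ENDFOR
\STATE Call the remaining arms \emph{qualified}, and list them by index.
\STATE If fewer than $m_{r_0}$ qualify, abort. Otherwise let $A_{r_0}$ be the first $m_{r_0}$ of them.
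\end{algorithmic}
\caption{Stage 1: Screen the arms}\label{alg:1}
\end{algorithm}

\begin{algorithm}[H]
\begin{algorithmic}[1]
\FOR{$r=r_0+1$ to $R$}
\STATE Pull all arms in $A_{r-1}$. Let $A$ be the first $m_r$ of them.
\STATE If $\sum_{j\in A}S_{j,r}\ge\theta_2\,r\,m_r$, the test \emph{passes} and $A_r=A$. Otherwise $A_r=A_{r-1}$.
\ENDFOR
\STATE Recommend an arm of $A_R$ with the largest $S_{j,R}$.
\end{algorithmic}
\caption{Stage 2: Eliminate when the retained arms pass a pooled test}\label{alg:2}
\end{algorithm}

Each test uses at least $V$ observations, which controls the chance of retaining only poor arms. A failed test keeps extra arms in play, but this is rare unless few arms remain.

\section{Theoretical Results}
\subsection{Number of Surviving Arms}
We begin with a bound that holds in every batch.

\begin{theorem}\label{thm:moment}
Every $\delta$-correct elimination policy satisfies $\E|\J_r|\ge L/g_r-1$ for all $r\ge0$. Hence
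\[
C_1\ge\sum_{r\ge0}\Big(\frac{L}{g_r}-1\Big)^+.
\]
\end{theorem}

The proof is in Appendix~\ref{app:moment}. For the uniform prior, $g_r=(r+1)\log(1/\mu_0)$. Comparing the sum with an integral gives the following.

\begin{coro}
Let $\pi$ be uniform and suppose $u=L/\log(1/\mu_0)\ge1$. Then $C_1\ge u\log u-u$.
\end{coro}

\subsection{Optimal Cost under a Deadline}
For $1/\kl(p,q)<\rho<\infty$, define
\[
\Gamma(\rho)=\sup_{x\in\X,\ x<p}\ \frac{1-\rho\,\kl(x,q)}{\kl(p,x)},\qquad\text{and let}\qquad\Gamma(\infty)=\frac1{\kl(p,q)}.
\]
The supremum is finite because the numerator is negative near $p$. It decreases to $\Gamma(\infty)$ as $\rho\to\infty$.

\begin{theorem}\label{thm:sharp}
Fix $\pi$ and $\mu_0$. Let $\delta\to0$ and $R/L\to\rho\in(0,\infty]$.
\begin{enumerate}
\item[(a)] If $\rho>1/\kl(p,q)$, then
\[
C_1=(\Gamma(\rho)+o(1))\,L\log L.
\]
Algorithms~\ref{alg:1} and~\ref{alg:2} attain this cost whenever $K/L\to\infty$.
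\item[(b)] If $1/\log(p/q)<\rho<1/\kl(p,q)$, then $\Call$, $C_1$ and $\Cind$ all equal $\delta^{-\rho\,\kl(z,p)+o(1)}$. Here $z\in(p,1)$ solves $\kl(z,q)-\kl(z,p)=1/\rho$.
\item[(c)] If $\rho<1/\log(p/q)$, then no policy is $\delta$-correct for small $\delta$.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:sharp} and Corollary~\ref{cor:price} below in Appendix~\ref{app:sharp}. The two divergences in $\Gamma$ describe one way to fail. First, survivors that looked like arms of mean $p$ over $V$ pooled pulls all have mean about $x$. This has probability about $e^{-V\kl(p,x)}$. Second, a bad arm imitates mean $x$ until the deadline, which has probability about $e^{-R\kl(x,q)}$. The smallest $V$ that keeps the product below $\delta$ for all $x$ is $\Gamma(\rho)L$.

For a two-point prior, $\Gamma(\rho)=1/\kl(p,q)$ throughout case (a). For a beta prior, case (b) is empty and
\[
\Gamma(\rho)=\sup_{\mu_0\le x<1}\frac{1-\rho\,\kl(x,\mu_0)}{\log(1/x)}.
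\]
This does not depend on $(a,b)$. It exceeds $\Gamma(\infty)$ for every finite $\rho$, and it diverges as $\rho\downarrow1/\log(1/\mu_0)$.

\begin{coro}\label{cor:price}
If $\rho>2/\kl(p,q)$, then $C_2$ and $\Call$ both equal $(1+o(1))L/\kl(p,q)$. In particular, if $\rho=\infty$, then for every prior satisfying Assumption~\ref{as:pq},
\[
C_1/\Call=(1+o(1))\log\log(1/\delta).
\]
\end{coro}

\subsection{Beta Priors and Restarts}
We now let accuracy and confidence vary together. Put $L_1=L$ and $L_{k+1}=\max\{1,\log L_k\}$, and recall $h$ from \eqref{eq:h}.

\begin{theorem}\label{thm:beta}
Let $\pi=\mathrm{Beta}(a,b)$, $\mu_0=1-\epsilon$ with $0<\epsilon\le1/2$, and $R=\infty$. There is a constant $c_0(a,b)$ such that, for all $L\ge c_0$ and $k\ge2$,
\begin{align*}
\Cind&\asymp L\,h(1/\epsilon)+L^2/\epsilon, & C_1&\asymp L\,h(1/\epsilon)+(L\log L)/\epsilon,\\
C_k&\asymp L_k\,h(1/\epsilon)+L/\epsilon, & \Call&\asymp h(1/\epsilon)+L/\epsilon.
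\end{align*}
The implied constants depend only on $a$ and $b$. The upper bounds use $O(L\epsilon^{-b})$ arms and $O(L/\epsilon)$ batches per wave. Every $\delta$-correct policy needs $\Omega(L/\epsilon)$ batches.
\end{theorem}

The proof is in Appendix~\ref{app:beta}. The main assertions concern $C_1$ and $C_k$; the other two rates serve as benchmarks. For $b\ge1$ and small $\epsilon$, elimination loses a factor of order $L$, and each restart replaces this factor by its logarithm.

The same rates hold for recommending an arm within $\epsilon\le1/4$ of $\mu^*=\max_j\mu_j$, provided $K\ge cL\epsilon^{-b}$ for a large constant $c$. Indeed, $\Prob(\mu^*<1-\epsilon)\le\delta$ in that case, so such a policy is $2\delta$-correct for $\mu_0=1-2\epsilon$. Conversely, a good arm for $\mu_0=1-\epsilon$ is within $\epsilon$ of $\mu^*$.

\subsection{Consequences for LP2S}
With a first stage of length of order $1/\epsilon$, the cost bound in Corollary~2 of Cao et al.\ is $O(Lh(1/\epsilon))$. By Theorem~\ref{thm:beta}, every $\delta$-correct elimination policy pays this much, in all three regimes of $b$, even if it compares arms. Singling out one good arm with failure probability $e^{-L}$ costs a further $L^2/\epsilon$ for peer-independent policies. Comparing arms reduces this term to $(L\log L)/\epsilon$ and no further.

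The need for $\Omega(L/\epsilon)$ batches also limits the first claim of their Theorem~3. Read as a statement about the recommended arm, it fails when the expected number of survivors is much larger than $R$. Take the uniform prior, $\mu_0=3/4$, their parameter $\delta_0=1/2$, $K=R^4$, and $R^2$ expected survivors. Their LP is feasible for $R\ge2$, by the rule that drops an arm at its first zero. For large $R$, the claim gives $\Prob(\mu^*-\mu_{\hj}>1/2)=O(e^{-R^2/2})$. But after their $2R$ batches, every arm has mean below $1/4$ with posterior probability at least $4^{-2R-1}$. Hence
\[
\Prob(\mu^*-\mu_{\hj}>1/2)\ge4^{-2R-1}-(3/4)^{R^4}.
\]
This example does not affect their guarantee for the first stage or their bound on Bayesian simple regret.

\section{Conclusion}
We have found the optimal expected cost of recommending a good arm by batched elimination. For a fixed prior and enough batches it is $(\Gamma+o(1))L\log L$. For beta priors we have also found its dependence on accuracy and on the number of restarts.

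Several questions remain. First, Theorem~\ref{thm:sharp} omits the critical values of $\rho$, and we have not found the constant for unrestricted policies when $1<\rho\,\kl(p,q)\le2$. Second, our parameters depend on the prior, and we do not know whether $\Gamma(\rho)$ is attainable without it. Finally, we have run no simulations. Since $\log L$ grows slowly, lower-order terms may matter at practical confidence levels.

\appendix
\section{Proof of Theorem~\ref{thm:moment}}\label{app:moment}
Let $\F_r$ be generated by the whole random seed and the rewards observed in the first $r$ batches. All three appendices use the following standard facts.
\begin{enumerate}
\item[(F1)] Given the history, the means are independent and have the usual posteriors. Given also the means, the unseen rewards are independent Bernoulli variables. So if $\widehat g$ is the final evidence of the recommended arm, then $\Prob(\mu_{\hj}<\mu_0\mid\F_r)=\E(e^{-\widehat g}\mid\F_r)$.
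\item[(F2)] The event $\{N_j>r\}$ is determined by the seed, the rewards of the other arms, and the first $r$ rewards of arm $j$. In particular, $\{N_j>0\}$ is independent of the mean and rewards of arm $j$.
\item[(F3)] By monotone likelihood ratios, the posterior probability of $[0,c)$ or $[0,c]$ given $(n,s)$ is non-increasing in $s$, even for real $s\in[0,n]$. Likewise, $g(n,s)\le g_r$ for $s\le n\le r$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
Let $B_r$ be the event that all arms in $\J_r$ are bad. By (F1) and (F3), $\Prob(B_r\mid\F_r)\ge e^{-|\J_r|g_r}$.

Given $\F_r$, both $B_r$ and $\hj$ are determined by the means and future rewards of the arms in $\J_r$. The means of the other arms are conditionally independent of these, and each is below $\mu_0$ with probability at least $e^{-g_r}$. Whether or not $\hj\in\J_r$, it follows that
\begin{equation}\label{eq:key}
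\Prob(\mu_{\hj}<\mu_0\mid\F_r)\ge e^{-g_r}\,\Prob(B_r\mid\F_r).
\end{equation}
By Jensen's inequality, $\delta\ge\exp\{-(\E|\J_r|+1)g_r\}$. This is the first claim. The second follows from $T=\sum_r|\J_r|$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp} and Corollary~\ref{cor:price}}\label{app:sharp}
We need a posterior estimate and a bound on the number of arms in stage 2.

\begin{lemma}\label{lem:post}
Let $I=[0,c)$ or $[0,c]$, and let $x\in(0,1)$ lie in the support of $\pi$ restricted to $I$. There is a non-decreasing sequence $\gamma_n=o(n)$ such that, for all $y\in[0,1]$ and $s\le yn$,
\[
-\log\Prob(\mu\in I\mid n,s)\le n\{\kl(y,x)-\kl(y,\min(y,p))\}+\gamma_n\le n\,\kl(y,x)+\gamma_n.
\]
In particular, $g_n\le n\log(p/q)+o(n)$.
\end{lemma}
\begin{proof}
Let $\ell(u)=u^y(1-u)^{1-y}$. By (F3), the posterior probability is at least $\int_I\ell^n\,d\pi/\int\ell^n\,d\pi$. The denominator is at most $\ell(\min(y,p))^n$.

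Near $x$, the function $\log\ell$ is Lipschitz with a constant $\kappa$ independent of $y$. So for every small $t>0$, the numerator is at least $\ell(x)^ne^{-\kappa tn}\pi(I\cap(x-t,x+t))$, and the last factor is positive. Take
\[
\gamma_n=\inf_t\{\kappa tn-\log\pi(I\cap(x-t,x+t))\},
\]
and use $\log\ell(y)-\log\ell(u)=\kl(y,u)$. The last claim is the case $I=[0,\mu_0)$, $x=q$, $y=1$.
\end{proof}

Suppose stage 1 does not abort. Let $M$ be the largest $m\le m_{r_0}$ for which the reward sequences of the first $m$ qualified arms satisfy $\sum_jS_{j,r}<\theta_2rm$ for some $r\ge r_0$. Set $M=0$ if there is no such $m$, or if stage 1 aborts.

\begin{lemma}\label{lem:size}
For $r_0\le r\le R$, we have $|A_r|\le\max\{m_r,2M\}$.
\end{lemma}
\begin{proof}
Each $A_r$ is an initial segment of the list of qualified arms. The claim holds at $r_0$ and whenever the test passes. If the test fails at $r$, then $m_r\le M$, so $m_{r-1}\le2m_r\le2M$. By induction, $|A_r|=|A_{r-1}|\le2M$.
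\end{proof}

\noindent\textbf{Proof of the lower bound in Theorem~\ref{thm:sharp}(a).}
\begin{proof}
Consider a $\delta$-correct elimination policy. We may assume $\E(T)\le L^2$. Fix a small $\eta>0$ and put $p'=\min(p+\eta,1)$. Let $r\in[L^\eta,L^{1-\eta}]$; all error terms below are uniform in $r$. Let $G_r\in\F_r$ be the event that
\[
|\J_r|\le L^3,\qquad S_{j,r}\le p'r\ \text{ for all }j\in\J_r,\qquad\Prob(\mu_{\hj}<\mu_0\mid\F_r)\le L\delta.
\]
Markov's inequality, (F2) and Hoeffding's inequality give $\Prob(G_r^c)\le2/L+L^2e^{-2\eta^2r}=o(1)$.

Suppose first that $\rho<\infty$. Fix $x\in\X$ with $x<p$, and take $\eta$ so small that $x+2\eta<p$. Let $E$ be the event that $\mu_j\le x+\eta$ for all $j\in\J_r$. On $G_r$, Lemma~\ref{lem:post} gives
\begin{equation}\label{eq:E}
\Prob(E\mid\F_r)\ge\exp\{-r|\J_r|(\kl(p',x)+o(1))\}.
\end{equation}
Put $n_1=\lceil L^{1-\eta/2}\rceil$, so that $r\le\eta n_1/2$ for large $L$. Let $E'$ be the event that $S_{j,n}\le(x+2\eta)n$ for all $j\in\J_r$ and all $n\ge n_1$. Apply Hoeffding's inequality to the rewards after batch $r$. On $G_r$, it gives
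\[
\Prob(E'\mid\F_r,E)\ge1-L^3\sum_{n\ge n_1}e^{-\eta^2n/2}\ge\frac12.
\]
An arm with fewer than $n_1$ pulls has evidence at most $g_{n_1}=o(L)$. Every other arm lies in $\J_r$. On $E'$, its evidence is at most $R\,\kl(x+2\eta,q)+o(L)$, by Lemma~\ref{lem:post} and $R=O(L)$. So (F1) shows that, on $G_r$,
\[
L\delta\ge\tfrac12\,\Prob(E\mid\F_r)\exp\{-R\,\kl(x+2\eta,q)-o(L)\}.
\]
Together with \eqref{eq:E}, this gives
\[
|\J_r|\ge\frac Lr\left\{\frac{1-\rho\,\kl(x+2\eta,q)}{\kl(p',x)}-o(1)\right\}\qquad\text{on }G_r.
\]
Take expectations and sum over $r$, using $\sum_r1/r=(1-2\eta+o(1))\log L$. Then let $\eta\to0$ and take the supremum over $x$.

If $\rho=\infty$, use \eqref{eq:key} instead. On $G_r$, Lemma~\ref{lem:post} gives $\Prob(B_r\mid\F_r)\ge\exp\{-r|\J_r|(\kl(p',q)+o(1))\}$, and $g_r=o(L)$. So $|\J_r|\ge(1-o(1))L/\{r\,\kl(p',q)\}$ on $G_r$. Sum as before.
\end{proof}

\noindent\textbf{Proof of the upper bound in Theorem~\ref{thm:sharp}(a).}
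\begin{proof}
A policy may leave batches unused, and $\Gamma(\rho)\to\Gamma(\infty)$. So it suffices to treat $\rho<\infty$. Fix $\beta>\Gamma(\rho)$. We construct a $\delta$-correct policy of cost at most $(\beta+o(1))L\log L$.

\emph{Parameters.} Let $\kl^+(u,v)$ equal $\kl(u,v)$ if $u>v$ and $0$ otherwise. It is continuous on $[0,1]\times[q,1]$. We have $\beta\,\kl(p,x)+\rho\,\kl(x,q)>1$ for every $x\in\X$, including $x=p$. Since $\X$ is compact, there is $\eta\in(0,q/4)$ with
\begin{equation}\label{eq:eta}
\xi:=\min_{x\in\X}\big\{(1-\eta)\beta\,\kl^+(p-4\eta,x)+\rho\,\kl^+(x-\eta,q)\big\}>1.
\end{equation}
Let $\alpha=\pi([p-\eta/2,p])/2>0$ and $d=\lceil1/(\rho\eta^2)\rceil$. Run Algorithms~\ref{alg:1} and~\ref{alg:2} with
\begin{gather*}
K_0=\lceil16L/\alpha\rceil,\qquad r_0=\lceil\sqrt{\log L}\,\rceil,\qquad V=\beta L,\qquad m_{\min}=\lceil d/\eta\rceil,\\
\theta_1=p-\eta,\qquad\theta_2=p-3\eta.
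\end{gather*}
For large $L$, each arm qualifies with probability at least $\alpha$. Also $m_{r_0}=o(L)$. By the Chernoff bound, stage 1 aborts with probability at most $e^{-\alpha K_0/8}\le\delta^2$.

\emph{Cost.} Define
\[
Y_j=\sup_{r\ge r_0}(p-S_{j,r}/r)^+,\qquad W_j=\sup_{r\ge r_0}|S_{j,r}/r-S_{j,r_0}/r_0|.
\]
The strong law and bounded convergence give $\E(W_j)\to0$. A qualified arm has $Y_j\le\eta+W_j$. So for large $L$,
\[
\E(Y_j\mid j\text{ qualifies})\le\eta+\E(W_j)/\alpha\le2\eta.
\]
Given the set of qualified arms, their variables $Y_j\in[0,1]$ are independent. If $M=m\ge1$, the first $m$ of them have average above $3\eta$. Hence $\E(M)\le\sum_mme^{-2\eta^2m}=O(1)$. By Lemma~\ref{lem:size},
\[
\E(T)\le K_0r_0+\sum_{r=r_0}^{R-1}\Big(\frac Vr+m_{\min}+2\E(M)\Big)\le\beta L\log L+O(L\sqrt{\log L}).
\]

\emph{Correctness.} Call arm $j$ \emph{unlucky} if $S_{j,R}/R<\mu_j-\eta$. The probability that at least $d$ of the $K_0$ arms are unlucky is at most $K_0^de^{-2d\eta^2R}\le\delta^{2-o(1)}$.

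Suppose that fewer than $d$ arms are unlucky, stage 1 does not abort, and $\hj$ is bad. Put $y=S_{\hj,R}/R$. Let $r$ be the last batch at which the test passed, or $r_0$ if it never did. Then $|A_R|=m_r$ and $\sum_{j\in A_R}S_{j,r}\ge(p-3\eta)rm_r$. Remove $\hj$ and the unlucky arms from $A_R$, and call the remaining set $A'$. At most $d\le\eta m_r$ arms are removed, so
\begin{equation}\label{eq:Aprime}
r|A'|\ge(1-\eta)V,\qquad\sum_{j\in A'}S_{j,r}\ge(p-4\eta)\,r|A'|.
\end{equation}
Every $j\in A'$ has $\mu_j\le S_{j,R}/R+\eta\le y+\eta$. Let $x$ be the largest point of $\X$ not exceeding $\max(y+\eta,q)$. Almost surely, $\mu_j\le x$ for all $j\in A'$, and $\mu_{\hj}\le q$. Either $x=q$ or $y\ge x-\eta$. In both cases $\kl^+(y,q)\ge\kl^+(x-\eta,q)$.

Now fix the values of $r$, $y$, $\hj$ and $A'$. Given the means, \eqref{eq:Aprime} and the event $S_{\hj,R}\ge yR$ concern disjoint sets of arms and are independent. By the Chernoff bound, this choice of values contributes probability at most
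\[
\exp\{-(1-\eta)V\kl^+(p-4\eta,x)-R\,\kl^+(x-\eta,q)\}\le\delta^{\xi-o(1)}.
\]
The number of choices is at most $(R+1)^2K_0\sum_{i\le m_{r_0}}\binom{K_0}{i}$. This is $e^{o(L)}$, since $K_0\asymp L$ and $m_{r_0}=o(L)$. The total failure probability is therefore at most $\delta^2+\delta^{2-o(1)}+\delta^{\xi-o(1)}$. By \eqref{eq:eta}, this is below $\delta$ for large $L$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:sharp}(b) and (c).}
\begin{proof}
Any policy fails with probability at least $e^{-g_R}$. In case (c), Lemma~\ref{lem:post} gives $g_R<L$ for large $L$, which proves the claim.

In case (b) we have $p<1$. The function $\psi(y)=\kl(y,q)-\kl(y,p)$ is affine and increasing, with $\psi(p)=\kl(p,q)>0$ and $\psi(z)=1/\rho$.

For the lower bound, fix $y\in(p,z)$. By (F1) and Markov's inequality, $\widehat g\ge L-\log2$ with probability at least $1/2$. Lemma~\ref{lem:post} gives $g(n,s)\le n\psi(\max(p,s/n))+o(L)$ for $n\le R$. Also $R\psi(p)<R\psi(y)\le L-\Omega(L)$. So with probability at least $1/2$, some pulled arm satisfies
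\[
n\psi(S_{j,n}/n)\ge R\psi(y)\qquad\text{for some }1\le n\le R.
\]
The left side is the sum of $\psi$ over the first $n$ rewards. Let $\phi(t)=\E e^{t\psi(X)}$ for $X\sim\mathrm{Bernoulli}(p)$. Then $\phi(t)\ge1$ for $t\ge0$, by Jensen's inequality. Since $\mu_j\le p$, the inequality holds for given $j$ and $n$ with probability at most
\[
\inf_{t\ge0}\{\phi(t)e^{-t\psi(y)}\}^R=e^{-R\kl(y,p)}.
\]
By (F2), $1/2\le\E(T)\,Re^{-R\kl(y,p)}$. Let $y\uparrow z$.

For the upper bound, fix $y\in(z,1)$ and let $\ell(u)=u^y(1-u)^{1-y}$. We have $\int_{[0,\mu_0)}\ell^R\,d\pi\le\ell(q)^R$. As in Lemma~\ref{lem:post}, $\int\ell^R\,d\pi\ge\ell(p)^Re^{-o(R)}$. By (F3), $s\ge yR$ therefore implies
\[
g(R,s)\ge R\psi(y)-o(R)\ge L+\log2.
\]
Cram\'er's theorem, applied to means near $p$, gives $w:=\Prob(S_{j,R}\ge yR)\ge e^{-R\kl(y,p)-o(R)}$. Pull $\lceil2L/w\rceil$ arms $R$ times each, and recommend the empirical best. This policy is peer-independent and fails with probability at most $e^{-2L}+\delta/2\le\delta$. Let $y\downarrow z$.
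\end{proof}

\noindent\textbf{Proof of Corollary~\ref{cor:price}.}
\begin{proof}
Fix a small $\eta>0$ and put $p'=\min(p+\eta,1)$. Take any $\delta$-correct policy with $\E(T)\le L^2$. By Markov's inequality, $\widehat g\ge L-\log L$ with probability $1-o(1)$, and this forces $N_{\hj}\ge\sqrt L$. By (F2) and Hoeffding's inequality, with probability $1-o(1)$ every pulled arm has $S_{j,n}\le p'n$ for all $n\ge\sqrt L$. On both events, Lemma~\ref{lem:post} gives $N_{\hj}\ge(1-o(1))L/\kl(p',q)$. Letting $\eta\to0$ proves the lower bound.

For the upper bound, the first wave pulls $t=\lceil L^{1/3}\rceil$ arms $t$ times each and keeps the empirical best. Its mean is at least $p-\eta$, except with probability at most
\[
\{1-\pi([p-\eta/3,p])\}^t+2te^{-2\eta^2t/9}=o(1/L).
\]
Pull it $\lceil(L+\log2)/\kl(p-2\eta,q)\rceil$ more times. Recommend it if these new rewards have average at least $p-2\eta$. A bad arm is accepted with probability at most $\delta/2$, and the arm is rejected with probability $o(1/L)$.

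After a rejection, run the policy of Theorem~\ref{thm:sharp}(a) on new arms with failure probability $\delta/2$. Enough batches remain when $\eta$ is small, because $\rho>2/\kl(p,q)$. The second wave adds $o(\log L)$ to the cost. Let $\eta\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:beta}}\label{app:beta}
In this appendix, constants depend only on $a$ and $b$, and $h$ stands for $h(1/\epsilon)$. We use the estimate $\mathrm B(a+t,b)\asymp(t+1)^{-b}$ for the beta function, valid for $t\ge0$.

\begin{lemma}\label{lem:g}
There is a constant $\kappa$ such that, with $n=r+1$,
\[
g_r\le\kappa(n\epsilon)^b\ \text{ if }n\epsilon\le1,\qquad g_r\le\kappa n\epsilon\ \text{ if }n\epsilon\ge1.
\]
\end{lemma}
\begin{proof}
After $r$ successes the posterior is $\mathrm{Beta}(a+r,b)$. On $[1-3\epsilon/2,1-\epsilon)$ we have $u\ge\max(1/4,e^{-3\epsilon})$. Integrating the density over this interval gives $e^{-g_r}\gtrsim(n\epsilon)^be^{-3n\epsilon}$, which proves the second bound. By monotonicity in $r$, it also shows that $g_r=O(1)$ when $n\epsilon\le1$. In that range $g_r\lesssim1-e^{-g_r}$. Integrating the density over $[1-\epsilon,1]$ gives $1-e^{-g_r}\lesssim(n\epsilon)^b$.
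\end{proof}

\noindent\textbf{Proof of the lower bounds.}
\begin{proof}
Let $N=\lfloor1/\epsilon\rfloor$ and $N'=\lfloor L/(2\kappa\epsilon)\rfloor$. For large $c_0$, Lemma~\ref{lem:g} gives $g_r\le L/2$ for all $r<N'$, and
\[
H:=\sum_{r<N}\frac1{g_r}\gtrsim\epsilon^{-b}\sum_{n=1}^Nn^{-b}\asymp h,\qquad\sum_{N\le r<N'}\frac1{g_r}\gtrsim\frac{\log L}{\epsilon}.
\]
Theorem~\ref{thm:moment} gives $C_1\ge(L/2)\sum_{r<N'}1/g_r$, which is the required bound on $C_1$.

For the other classes, let $U_r$ be the event that some good arm is pulled more than $r$ times. By (F1) and (F3), a $\delta$-correct policy has $\Prob(N_{\hj}\le r)\le\delta e^{g_r}$. Hence
\begin{equation}\label{eq:U}
\Prob(U_r^c)\le\delta+\Prob(N_{\hj}\le r)\le2e^{g_r-L}.
\end{equation}

\emph{Unrestricted policies.} By \eqref{eq:U}, $\Prob(U_r)\ge1/2$ for $r<N'$. So at least $N'$ batches are needed, and $\E(T)\ge N'/2\gtrsim L/\epsilon$. By (F2) and (F3),
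\[
\frac12\le\sum_j\Prob(N_j>r,\ \mu_j\ge\mu_0)\le(1-e^{-g_r})\sum_j\Prob(N_j>r)\le g_r\sum_j\Prob(N_j>r).
\]
Divide by $g_r$ and sum over $r<N$ to get $\E(T)\ge H/2$.

\emph{Peer-independent policies.} Here $\Prob(U_r^c)=\prod_j(1-t_j)$, where
\[
t_j=\Prob(N_j>r,\ \mu_j\ge\mu_0)\le\pi([1/2,1])<1.
\]
So $-\log\Prob(U_r^c)\lesssim\sum_jt_j\le\E|\J_r|$. By \eqref{eq:U}, $\E|\J_r|\gtrsim L$ for all $r<N'$, and thus $\E(T)\gtrsim L^2/\epsilon$. The term $Lh$ follows from $\Cind\ge C_1$.

\emph{$k$-wave policies.} Let $v_1\ge1$ and $v_{i+1}=v_ie^{v_i}$. We claim that any $k$-wave policy, correct or not, with $\E(T)\le v_1H$ satisfies
\begin{equation}\label{eq:tower}
\Prob(U_{N-1}^c)\ge\exp\{-(v_1+\dots+v_k)\}.
\end{equation}
This is trivial for $k=0$. For $k\ge1$, the sets $\J_r$ of the first wave satisfy $g_r\E|\J_r|\le v_1$ for some $r<N$, by the definition of $H$. As in Theorem~\ref{thm:moment}, the event $B_r$ that all these arms are bad has probability at least $e^{-v_1}$. On $B_r$, no good arm of the first wave gets $N$ pulls.

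Conditioning on $B_r$ leaves the law of the unused arms unchanged. Treat the data of the first wave as part of the seed. Given $B_r$, the later waves then form a $(k-1)$-wave policy of cost at most $v_1H/\Prob(B_r)\le v_2H$. Induction proves \eqref{eq:tower}.

For a $\delta$-correct policy, take $v_1=\max\{1,\E(T)/H\}$. Since $v_{i+1}\ge ev_i$, we have $v_1+\dots+v_k\le2v_k$. By \eqref{eq:U} and \eqref{eq:tower},
\[
2v_k\ge L-\kappa-\log2\ge2L/3.
\]
So $L_1\le3v_k$. The inequality $3v_{i+1}\le e^{3v_i}$ then gives $L_2\le3v_{k-1}$, and eventually $L_k\le3v_1$. Finally, $\E(T)\ge H/2$ implies $v_1\le2\E(T)/H$. Hence $\E(T)\ge L_kH/6$. The term $L/\epsilon$ follows from $C_k\ge\Call$.
\end{proof}

The upper bounds use one subroutine, which either declares an arm or declares nothing.

\begin{lemma}\label{lem:wave}
For $1\le\lambda\le L$, there is an elimination procedure $\mathcal W(\lambda)$ with the following properties.
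\begin{enumerate}
\item[(i)] It declares a bad arm with probability at most $e^{-2L}$.
\item[(ii)] It declares nothing with probability at most $e^{-3\lambda}$.
\item[(iii)] Its cost is $O(\lambda h+\{\lambda\log(2\lambda)+L\}/\epsilon)$. It uses $O(\lambda\epsilon^{-b})$ arms and $O(L/\epsilon)$ batches.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $c_1\ge\max(20,2eb)$ be a constant fixed below, and let $\bar m=\lceil20\lambda\rceil$. Run Algorithms~\ref{alg:1} and~\ref{alg:2} up to batch $V$, with
\begin{gather*}
r_0=\lceil c_1/\epsilon\rceil,\qquad V=\bar mr_0,\qquad K_0=\lceil2\bar m/\E_\pi(\mu^{r_0})\rceil,\qquad m_{\min}=1,\\
\theta_1=1,\qquad\theta_2=1-\epsilon/8.
\end{gather*}
Thus $m_{r_0}=\bar m$ and $m_V=1$. Then verify: pull each arm of $A_V$ another $n=\lceil200L/\epsilon\rceil$ times, and declare an arm with at most $3\epsilon n/4$ zeros in these pulls, if there is one. If stage 1 aborts, declare nothing.

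Call an arm \emph{excellent} if $\mu\ge1-\epsilon/2$. By the Chernoff bound, a bad arm passes verification with probability at most $e^{-\epsilon n/32}\le e^{-6L}$. An excellent arm fails it with probability at most $e^{-\epsilon n/24}\le e^{-8L}$. Since $\bar me^{-6L}\le e^{-2L}$, (i) holds.

For (ii), stage 1 aborts with probability at most $e^{-\bar m/4}$. Given the set of qualified arms, their means are independent $\mathrm{Beta}(a+r_0,b)$ variables. By Markov's inequality, each fails to be excellent with probability at most $2b/c_1\le1/e$. If no test passes after batch $4r_0$, then $A_V$ contains the first $\lceil\bar m/4\rceil$ qualified arms. The probability that none of these is excellent is at most $e^{-\bar m/4}$.

To handle later tests, fix $m\le\bar m$. Let $D_r$ count the zeros among the first $r$ rewards of the first $m$ qualified arms. Condition on their means, and suppose none is excellent. Then
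\[
Z_r=2^{-D_r}e^{\epsilon m(r-r_0)/4},\qquad r\ge r_0,
\]
is a nonnegative supermartingale with $Z_{r_0}=1$. If a test with $m_r=m$ passes at some $r>4r_0$, then $D_r\le\epsilon mr/8$, so
\[
Z_r\ge e^{\epsilon mr/16}\ge e^{\epsilon V/16}\ge e^{5\bar m/4}.
\]
By the maximal inequality and a union bound over $m$, this has probability at most $\bar me^{-5\bar m/4}\le e^{-\bar m/4}$. Outside these three events, $A_V$ contains an excellent arm. So nothing is declared with probability at most $3e^{-5\lambda}+e^{-8L}\le e^{-3\lambda}$.

For (iii), we have $K_0\asymp\lambda\epsilon^{-b}$, and stage 1 costs $K_0\sum_{r<r_0}\E_\pi(\mu^r)\asymp\lambda h$. It remains to bound $\E(M)$. Let $D'_r$ be $D_r$ plus the number of zeros in $r_0$ extra, virtual pulls of each of the $m$ arms. Given the means, $D'_r$ is a sum of $r$ independent and identically distributed variables. So $(D'_r/r)_{r\ge r_0}$ is a reverse martingale. Doob's inequality gives
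\[
\Prob(M=m)\le\Prob\Big(\sup_{r\ge r_0}\frac{D'_r}r>\frac{\epsilon m}8\Big)\le(3/2)^{-c_1m/8}\,\E\big\{(3/2)^{D'_{r_0}}\big\}.
\]
Since $1+(1-\mu)/2\le\mu^{-1/2}$, the last expectation is at most $\{\mathrm B(a+r_0/2,b)/\mathrm B(a+r_0,b)\}^m$. The ratio is bounded uniformly in $r_0$. So we can fix $c_1$ such that $\Prob(M=m)\le2^{-m}$ for all $m\ge1$, and then $\E(M)\le2$.

By Lemma~\ref{lem:size}, stage 2 and verification together cost at most
\[
\sum_{r=r_0}^{V-1}\Big(\frac Vr+5\Big)+5n\lesssim\frac{\lambda\log(2\lambda)+L}{\epsilon}.
\]
The number of batches is $V+n=O(L/\epsilon)$.
\end{proof}

\noindent\textbf{Proof of the upper bounds.}
\begin{proof}
The procedure $\mathcal W(L)$ gives the bound on $C_1$.

For $k\ge2$, let $k_*$ be the first index with $L_{k_*}=1$. We may assume $k\le k_*$. The numbers $L_1,\dots,L_{k_*-1}$ exceed $1$ and decrease by a factor of at least $e$ at each step. So $k_*\le2+\log L$, $\sum_{i\le k}L_i=O(L)$ and $\sum_{i<k}1/L_i=O(1)$.

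Run $\mathcal W(L_k),\mathcal W(L_{k-1}),\dots,\mathcal W(L_1)$ on new arms, and stop at the first declaration. The failure probability is at most $ke^{-2L}+e^{-3L}\le\delta$. The first wave costs $O(L_kh+L/\epsilon)$, since $L_k\le\log L$. For $i<k$, the wave $\mathcal W(L_i)$ runs with probability at most $e^{-3L_{i+1}}\le L_i^{-3}$, and it then costs $O(L_i^2(h+L/\epsilon))$. The later waves therefore add $O(h+L/\epsilon)$. This bounds $C_k$, and $k=k_*$ bounds $\Call$.

For $\Cind$, run stage 1 of $\mathcal W(L)$ without aborting, and verify every qualified arm. This is peer-independent. The expected number of qualified arms is at most $2\bar m+1$, so the cost is $O(Lh+L^2/\epsilon)$. No excellent arm qualifies with probability at most $e^{-\bar m}$. The failure probability is therefore at most $e^{-\bar m}+e^{-8L}+(2\bar m+1)e^{-6L}\le\delta$.
\end{proof}

\end{document}
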